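# An Exact Criterion for Stabilizing Cluster-Synchronized Motions of Detuned Kuramoto Networks with Arbitrarily Small Vibration Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes synchrony patterns without measurements, but existing designs use fast, large oscillations that consume much power and reverse the signs of the couplings. We determine when this cost can be avoided. We consider bidirectional Kuramoto networks with an invariant partition into connected clusters of at least two nodes, assume that the coupled pairs of clusters with different frequencies form a connected graph, and allow all existing edges to vibrate. We prove that periodic zero-mean vibrations of arbitrarily small average power can stabilize a cluster-synchronized motion if and only if the uncontrolled inter-cluster dynamics have an invariant measure satisfying two explicit linear inequalities. The number of clusters is arbitrary, and their dynamics may be chaotic. When the criterion holds, rare bursts of bounded amplitude suffice, all couplings stay nonnegative, and the motion attracts all initial phases outside a set of arbitrarily small measure. We also find the best synchronization rate at vanishing power. The criterion always holds for clusters of equal size, and it fails for some networks with three clusters. For two detuned clusters, the entire synchronization manifold can always be stabilized with arbitrarily small power. The designs require an accurate model and long periods.

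**Index Terms.** Vibrational Control, Cluster Synchronization, Oscillator Networks, Invariant Measures

## I. Introduction

In a cluster-synchronized network, the oscillators of each group move in unison while different groups follow different rhythms. Such patterns serve as models of coordinated brain activity, and their loss as a model of disease. Since neural states are hard to measure, it is natural to try to restore a pattern in open loop.

Qin, Nobili, Bassett, and Pasqualetti [1], motivated by deep brain stimulation, proposed to do so by vibrating the couplings of a Kuramoto network. They obtained a sufficient condition for stabilization by intra-cluster sinusoids whose amplitudes and frequencies grow together. In this limit the power diverges, and each vibrated coupling is negative for almost half of the time. A stimulator has a limited energy supply, and an excitatory connection cannot be made inhibitory. We therefore ask how much power open-loop stabilization requires, and whether the couplings can keep their signs.

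**Related work.** Stability conditions for uncontrolled cluster synchronization are given in [2]. Vibrational control and its trace criterion go back to [3], [4]. The network results in [1], [5]–[7] are sufficient conditions in the regime of large and fast vibrations. Speed without amplitude does not help, because bounded couplings that switch quickly act like their average [8]. High frequency is known not to be essential to vibrational control [9]. Small perturbations can also stabilize unstable orbits when state feedback is available [10]. We know of no earlier criterion for open-loop stabilization of cluster synchronization at vanishing power.

Two ideas in our proof come from smooth dynamics. One is the approximation of invariant measures by periodic orbits of perturbed systems [11]. The other is the equalization of Lyapunov exponents by turning weakly contracted directions into strongly contracted ones [12]. In particular, Bochi and Morris [13] equalize singular values using products of the form $MgM$, and Lemma 1 below is a version of their argument. Those works allow arbitrary small perturbations of a map or matrix. Here every perturbation must be produced by nonnegative weights on existing edges, with prescribed time averages.

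**Paper contributions.** All results assume an invariant partition and detuned clusters (Assumptions 1 and 2). First, we give a necessary and sufficient condition for stabilizing a cluster-synchronized motion with arbitrarily small power, together with the optimal rate (Theorem 1). Second, we show that nonnegative couplings, bounded amplitudes, and a basin of nearly full measure can be required at no loss. Third, we stabilize the entire manifold, which is the objective of [1], with arbitrarily small power. We do so for all two-cluster networks and, under a trace inequality, for quasi-periodic or locked inter-cluster dynamics (Theorem 2). Finally, examples show that both outcomes of the criterion occur. Unlike the inputs designed in [1], ours are piecewise constant and also act on inter-cluster edges.

**Notation.** Tori carry normalized Lebesgue measure. The Laplacian of a matrix $Y$ is $L(Y)=\operatorname{diag}(Y\mathbf 1)-Y$. Norms are Euclidean. We write $\Lambda^kM$ for the $k$th exterior power, whose norm is the product of the $k$ largest singular values of $M$, and $X^{[k]}=\frac{d}{ds}\Lambda^ke^{sX}|_{s=0}$.

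## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

Consider the network
$$
\dot\theta_i=\omega_i+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i),\qquad \theta\in\mathbb T^n, \tag{1}
$$
with weights $W=[w_{ij}]$ and input $V(t)=[v_{ij}(t)]$. We assume $w_{ii}=0$, $w_{ij}\ge0$, and $w_{ij}>0$ exactly when $w_{ji}>0$. The weights need not be symmetric.

The nodes are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_r$, where $r\ge2$. Cluster $a$ has $n_a\ge2$ nodes and induces a connected subgraph. The cluster synchronization manifold is
$$
\mathcal M=\{\theta:\theta_i=\theta_j\text{ whenever $i$ and $j$ belong to the same cluster}\}.
$$

Call a matrix $Y$ *compatible* if $y_{ij}=0$ whenever $w_{ij}=0$ and, for $a\ne b$, all rows of the block $Y_{ab}=[y_{ij}]_{i\in\mathcal P_a,j\in\mathcal P_b}$ have the same sum.

**Assumption 1** (*Invariance*). The oscillators in $\mathcal P_a$ share a natural frequency $\Omega_a$, and $W$ is compatible. The row sum of $W_{ab}$ is denoted by $d_{ab}$.

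This is the setting of [1]. We add one hypothesis.

**Assumption 2** (*Detuning*). The graph $\mathcal H$ that joins clusters $a$ and $b$ when $d_{ab}>0$ and $\Omega_a\ne\Omega_b$ is connected.

It holds, for instance, if the network is connected and the $\Omega_a$ are distinct.

### B. Vibrational Control

A *vibration* is a bounded, measurable, periodic function $V(t)$ with compatible values and zero mean. It uses only existing edges and leaves $\mathcal M$ invariant. Its *amplitude* is $\sup_{i,j,t}|v_{ij}(t)|$, its *power* is the time average of $\sum_{i,j}v_{ij}^2$, and its *duty cycle* is the fraction of time during which $V\neq0$. It is *sign-preserving* if $w_{ij}+v_{ij}(t)\ge0$ for all $i,j,t$.

System (1) commutes with a common rotation of all phases. Periodicity, stability, and attraction are understood modulo this rotation.

**Definition 1.** A *cluster-synchronized motion* is a solution in $\mathcal M$ that is periodic, with period a multiple of that of $V$. We call it *stable* if it is locally exponentially stable as a solution of the full system (1). The manifold $\mathcal M$ is *exponentially stable at rate* $\rho>0$ if
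$$
\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\rho t}\operatorname{dist}(\theta(0),\mathcal M)
$$
for some $C$ and all $\theta(0)$ in a neighborhood of $\mathcal M$.

**Objective:** Let $P_{\min}$ be the infimum of the power of all vibrations under which (1) has a stable cluster-synchronized motion. We wish to decide when $P_{\min}=0$.

## III. Preliminary

### A. Incremental Dynamics

Identify $\mathcal M$ with $\mathbb T^r$ through the cluster phases $\psi_a$. Without control, they obey
$$
\dot\psi_a=f_a(\psi):=\Omega_a+\sum_{b\ne a}d_{ab}\sin(\psi_b-\psi_a). \tag{2}
$$

Let $\mathcal S\subset\mathbb R^n$ consist of the vectors that are constant on each cluster. Define
$$
E_\parallel=\mathcal S/\mathbb R\mathbf 1,\qquad E_\perp=\mathbb R^n/\mathcal S=\bigoplus_aE_a,\qquad E_a=\mathbb R^{\mathcal P_a}/\mathbb R\mathbf 1 .
$$
These spaces describe inter-cluster and intra-cluster phase differences. We have $\dim E_\parallel=r-1$ and $\dim E_\perp=N:=n-r$.

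Along a solution in $\mathcal M$, the linearization of (1) is
$$
\dot\xi=-L\big([(w_{ij}+v_{ij})\cos(\theta_j-\theta_i)]\big)\,\xi .
$$
Its transition matrix $\Phi$, which we call the *Jacobian*, preserves $\mathbb R\mathbf 1$ and $\mathcal S$. It therefore induces maps $\Phi_\parallel$ on $E_\parallel$ and $\Phi_\perp$ on $E_\perp$. A motion of period $\ell$ is stable exactly when $\Phi_\parallel(\ell)$ and $\Phi_\perp(\ell)$ have spectral radius less than one. Its *rate* is the number $\rho$ for which $\Phi_\perp(\ell)$ has spectral radius $e^{-\rho\ell}$.

Let $w_{\rm in}=\sum_a\sum_{i,j\in\mathcal P_a}w_{ij}$, and define the functions
$$
c_a(\psi)=\sum_{b\ne a}d_{ab}\cos(\psi_b-\psi_a),\qquad
\alpha=\sum_ac_a,\qquad
\beta=w_{\rm in}+\sum_a(n_a-1)c_a .
$$
Liouville's formula gives
$$
\frac{d}{dt}\log\det\Phi_\parallel=-\alpha(\psi)+O(\|V\|),\qquad
\frac{d}{dt}\log\det\Phi_\perp=-\beta(\psi)+O(\|V\|). \tag{3}
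$$
Thus $\alpha$ and $\beta$ are the uncontrolled rates of volume contraction along and across $\mathcal M$.

### B. Graph-theoretical Notations

For each ordered pair $(a,b)$ adjacent in $\mathcal H$, fix a row-stochastic matrix $S_{ab}$ that is supported on the edges of $W_{ab}$ and whose rows are not all equal.

Such a matrix exists. If the rows of $W_{ab}$ differ, take $W_{ab}/d_{ab}$. Otherwise, note that $W_{ab}$ has no zero column, because $d_{ba}>0$ and the network is bidirectional. All its entries are then positive, and any stochastic matrix with unequal rows will do.

Extend $S_{ab}$ by zeros to an $n\times n$ matrix, and put $L_{ab}=L(S_{ab})$. Then
$$
(L_{ab})_\parallel\ \text{ is induced by }\ e_a(e_a-e_b)^\top,\qquad (L_{ab})_\perp=I_a-\bar S_{ab}. \tag{4}
$$
Here $I_a$ projects onto $E_a$, and $\bar S_{ab}:E_b\to E_a$ is nonzero. The two maps in (4) have traces $1$ and $n_a-1$.

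## IV. Vibrational Stabilization at Vanishing Power: General Results

Let $\mathcal I$ be the set of invariant probability measures of the uncontrolled system (2). Write $\alpha(\mu)=\int\alpha\,d\mu$ and $\beta(\mu)=\int\beta\,d\mu$, and define
$$
\rho^*=\frac1{n-r}\max\{\beta(\mu):\ \mu\in\mathcal I,\ \alpha(\mu)\ge0\}. \tag{5}
$$
The feasible set is compact, and Appendix E shows that it is nonempty.

**Theorem 1** (*Exact criterion*). Under Assumptions 1 and 2, $P_{\min}$ is finite, and the following statements are equivalent.

(i) Some $\mu\in\mathcal I$ satisfies $\alpha(\mu)\ge0$ and $\beta(\mu)\ge0$. Equivalently, $\rho^*\ge0$.

(ii) $P_{\min}=0$.

(iii) There is a constant $A$, depending only on the network, with the following property. For all $\delta,\varepsilon>0$ and $\rho<\rho^*$, some sign-preserving vibration of amplitude at most $A$ and duty cycle at most $\delta$ produces a stable cluster-synchronized motion. This motion has rate at least $\rho$ and attracts a set of initial phases $\theta(0)\in\mathbb T^n$ of measure at least $1-\varepsilon$.

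Moreover, for every $\rho>\rho^*$ there is $P_0>0$ such that no vibration of power below $P_0$, sign-preserving or not, stabilizes either a cluster-synchronized motion or the manifold $\mathcal M$ at a rate of at least $\rho$.

The proof is in Appendix E. The criterion involves the intra-cluster networks only through their sizes and total weight. It often holds however weak these networks are.

**Corollary 1.** Under Assumptions 1 and 2, we have $\rho^*\ge w_{\rm in}/(n-r)>0$, and hence $P_{\min}=0$, in each of the following cases:

(a) all clusters have the same size;

(b) the graph of coupled clusters is bipartite;

(c) system (2) has a phase-locked state in which coupled clusters differ in phase by at most $\pi/2$.

Theorem 1 stabilizes one motion, and other trajectories in $\mathcal M$ may remain transversally unstable. The next result stabilizes all of them at once.

**Theorem 2** (*The entire manifold*). Let Assumptions 1 and 2 hold, together with one of the following conditions.

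(a) There are two clusters. Put $\rho_0=w_{\rm in}/(n-2)$.

(b) Modulo rotation, (2) is $C^1$-conjugate to a linear flow on $\mathbb T^{r-1}$ with dense orbits. Put $\rho_0=\rho^*$.

(c) Every solution of (2) converges to one of finitely many phase-locked states. Let $\rho_0$ be the minimum of $\beta/(n-r)$ over these states.

Then there is a constant $A$ such that, for all $0<\rho<\rho_0$ and $\delta>0$, some sign-preserving vibration of amplitude at most $A$ and duty cycle at most $\delta$ makes $\mathcal M$ exponentially stable at rate $\rho$.

Both results are proved in Appendix F.

**Remark 1** (*Limitations*). The inputs are computed from the model and use no measurements. Saving power has a price, however. We give no bound on the period, the transient amplification, or the sensitivity to model errors, and these may be very large when $\delta$ is small. We also do not characterize low-power stabilization of the entire manifold for general $r\ge3$, or stabilization through intra-cluster edges alone.

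## V. Design of Vibrational Control

The design lets the network run freely almost all of the time. Short bursts close the trajectory into a loop and redistribute the natural contraction of volume evenly among the directions.

### A. Linear Systems

We consider finite tuples $M=(M^1,\dots,M^J)$ of square matrices of sizes $N_1,\dots,N_J$, multiplied componentwise.

**Lemma 1** (*Equalization*). Let $\Gamma$ be a bounded set of tuples containing the identity. Suppose that for every $j$, every $1\le k<N_j$, and all decomposable $k$-vectors $x,z$, some $g\in\Gamma$ satisfies $\langle z,\Lambda^kg^jx\rangle=0$.

Then there is a constant $C$, depending only on the bound on $\Gamma$ and on $\max_jN_j$, with the following property. For every tuple $P$ of invertible matrices and all large $q$, some product $M$ of $2^q$ copies of $P$, separated by elements of $\Gamma$, satisfies
$$
\|M^j\|\le\big(C\,|\det P^j|\big)^{2^q/N_j}\qquad\text{for all }j.
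$$

The constant does not depend on $P$. One bounded correction per copy of $P$ therefore suffices, however long the free evolution that $P$ represents.

The network supplies two families of corrections. Let $\Sigma_\parallel$ consist of the finite products of matrices $e^{-sL_{ab}}$ with $s\in\mathbb R$. Let $\Sigma_\perp$ consist of the finite products of matrices
$$
e^{sL_{ab}}\,e^{-L(Y)}\,e^{-sL_{ab}},\qquad |s|\le\tfrac13, \tag{6}
$$
where $Y\ge0$ is supported on intra-cluster edges.

**Lemma 2** (*Cancellation*). For $\bullet\in\{\parallel,\perp\}$, there is a set $\Gamma_\bullet\subset\Sigma_\bullet$ of products with boundedly many factors and bounded parameters such that the following holds. For all $1\le k<\dim E_\bullet$ and all decomposable $x,z\in\Lambda^kE_\bullet$, some $g\in\Gamma_\bullet$ satisfies $\langle z,\Lambda^kg_\bullet x\rangle=0$.

### B. Kuramoto-Oscillator Networks

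A *schedule* is a piecewise constant, nonnegative, compatible choice of the total weights $W+V(t)$ on a finite interval. Its *size* is the larger of its duration and its largest weight, and its *excess* is $\int V\,dt$. A *loop* is a schedule that takes the point $\theta=0$ to itself. The Jacobian of a loop is evaluated along this trajectory. Repeating a loop of zero excess gives a sign-preserving vibration and a cluster-synchronized motion.

During a *pause*, all weights are zero. The oscillators then rotate freely and the Jacobian is $I$.

Next, let $a,b$ be adjacent in $\mathcal H$, and put $\Delta=\Omega_a-\Omega_b$ and $y=\psi_a-\psi_b$. Suppose that the only nonzero block of weights is $uS$ in position $(a,b)$, where $S$ is row-stochastic and $u\ge0$. On $\mathcal M$, all clusters other than $a$ rotate freely, and
$$
\dot y=\Delta-u\sin y,\qquad \Phi=e^{-sL(S)},\qquad s=\int u\cos y\,dt. \tag{7}
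$$
This gives two exact maneuvers.

*Slip.* Apply a constant gain $u<|\Delta|$ for one period $\tau=2\pi/\sqrt{\Delta^2-u^2}$ of $y$. Since $e^{-s(t)}=\dot y(t)/\dot y(0)$, the Jacobian is $I$ at every point of $\mathcal M$. Compared with free rotation, $\psi_a$ is displaced by $-\Delta\tau$. As $u$ ranges over $[0,\sqrt3|\Delta|/2]$, this displacement takes every value modulo $2\pi$, and $u\tau<4\pi$.

*Hold.* Choose $\chi$ with $\Delta\sin\chi>0$, and pause until the planned trajectory has $y=\chi$. Then apply $u=\Delta/\sin\chi$ for time $2\pi/|\Delta|$. The difference $y$ stays constant, so the planned trajectory ends exactly where free rotation would have taken it. However,
$$
s=\frac{2\pi\cos\chi}{|\sin\chi|},\qquad \int u\,dt=\sqrt{4\pi^2+s^2}. \tag{8}
$$
Every real $s$ occurs. Detuning thus lets a nonnegative coupling act with either sign.

**Lemma 3** (*Realization*). Each of the following is achieved by schedules of uniformly bounded size:

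(i) any translation of $\mathcal M$, with Jacobian $I$ at every point of $\mathcal M$;

(ii) the identity map of $\mathcal M$, with any prescribed Jacobian $g\in\Gamma_\perp$ at any one prescribed point;

(iii) a loop with Jacobian $g$, for any $g\in\Gamma_\parallel$ or $g=e^{-L_{ab}}$;

(iv) a loop with excess $-Z$, $\det\Phi_\parallel\le1$, and $\det\Phi_\perp\le1$, for any $Z$ in a given bounded set of compatible matrices.

**Lemma 4** (*Capture*). For every $\varepsilon>0$ and every rotation-invariant neighborhood $U$ of $0$ in $\mathbb T^n$, some loop maps a set of measure at least $1-\varepsilon$ into $U$. Its weights are bounded independently of $U$ and $\varepsilon$.

Lemmas 1–4 are proved in Appendices A–D.

### C. Design for Cluster Synchronization Stabilization

The input in Theorem 1 is assembled in five steps.

1. Choose long uncontrolled trajectories on $\mathcal M$ whose averages of $\alpha$ and $\beta$ approximate those of a maximizer in (5). Join them into a loop by slips.
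2. Add a small proportion of holds, so that volume contracts strictly both along and across $\mathcal M$.
3. Repeat the loop, inserting the corrections of Lemma 1.
4. Cancel the excess by Lemma 3(iv).
5. Insert one capture loop per many repetitions, and cancel its excess as well.

## VI. Examples

**Two drifting clusters.** Let $\mathcal P_1=\{1,2\}$, $\mathcal P_2=\{3,4\}$, and $\Omega_1-\Omega_2=5$. Take symmetric weights $w_{13}=w_{24}=2$, $w_{12}=19\eta$, and $w_{34}=\eta$. On $\mathcal M$ we have $\dot y=5-4\sin y$.

Put $x_1=\xi_1-\xi_2$, $x_2=\xi_3-\xi_4$, and $\zeta=(x_1+x_2,\ (x_1-x_2)/\dot y)$. The transverse linearization becomes
$$
\dot\zeta=-\eta\begin{bmatrix}20&18\dot y\\ 18/\dot y&20\end{bmatrix}\zeta .
$$
The time averages of $\dot y$ and $1/\dot y$ are $3$ and $5/9$. The averaged matrix therefore has the eigenvalue $\eta(18\sqrt{5/3}-20)>0$, and for small $\eta$ every trajectory in $\mathcal M$ is transversally unstable.

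The intra-cluster Jacobians are scalars, so the averaging in [1] leaves them unchanged. Theorem 2 nevertheless stabilizes $\mathcal M$ at any rate below $20\eta$ with arbitrarily small power. The value $20\eta$ is optimal at vanishing power, because $\cos y$ has zero time average and hence $\rho^*=20\eta$.

**Three clusters that need positive power.** Let $\Omega_1-\Omega_2=1$ and $\Omega_2-\Omega_3=\sqrt2$. For $i\in\mathcal P_a$ and $j\in\mathcal P_b$ with $a\neq b$, take $w_{ij}=\eta/n_b$, so that $d_{ab}=\eta$. Let $w_{\rm in}=\eta^4$. Write $y_{ab}=\psi_a-\psi_b$ and $\Omega_{ab}=\Omega_a-\Omega_b$, and let $\langle\cdot\rangle$ denote integration against any $\mu\in\mathcal I$. The estimates below are uniform in $\mu$.

Invariance gives $\langle f\cdot\nabla h\rangle=0$ for every smooth $h$. Take $h=e^{ik\cdot\psi}$, where $k\neq0$ is a fixed integer vector with zero sum. Since $k\cdot\Omega\neq0$, we get $\langle e^{ik\cdot\psi}\rangle=O(\eta)$. Substituting this bound in the same identity improves it to $O(\eta^2)$, unless $k=e_a-e_b$.

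Let $a,b,c$ be distinct. The choices $h=\cos y_{ab}$ and $h=\sin y_{ab}$ now give
$$
\langle\sin y_{ab}\rangle=\frac{\eta}{\Omega_{ab}}+O(\eta^2),\qquad
\Omega_{ab}\langle\cos y_{ab}\rangle=\frac\eta2\langle\sin y_{bc}-\sin y_{ac}\rangle+O(\eta^3).
$$
Hence $\langle\cos y_{ab}\rangle=\eta^2/(2\Omega_{ac}\Omega_{bc})+O(\eta^3)$, and so
$$
\langle\alpha\rangle=O(\eta^4),\qquad \langle c_2\rangle=\frac{\eta^3}{2\sqrt2}+O(\eta^4).
$$

For cluster sizes $(3,2,3)$, we have $\beta=w_{\rm in}+2\alpha-c_2$. For small $\eta$, its mean is negative for every $\mu\in\mathcal I$, so $P_{\min}>0$. For sizes $(2,3,2)$, the function $\beta=w_{\rm in}+\alpha+c_2$ has positive mean, so $P_{\min}=0$. The two networks have identical dynamics on $\mathcal M$.

## Appendix

### A. Proof of Lemma 1

Let $C_0\ge2$ be an upper bound for all $2\|\Lambda^kg^j\|$ with $g\in\Gamma$. Fix a component and omit its index.

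Let $M$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. The singular value decomposition gives $\Lambda^kM=\sigma xz^\top+R$, where $x,z$ are unit decomposable vectors and
$$
\sigma=\sigma_1\cdots\sigma_k,\qquad \|R\|=\sigma_1\cdots\sigma_{k-1}\sigma_{k+1}.
$$
Choose $g\in\Gamma$ such that $G=\Lambda^kg$ satisfies $z^\top Gx=0$. Then
$$
\Lambda^k(MgM)=\sigma xz^\top GR+RG\,\Lambda^kM,
$$
and therefore
$$
\|\Lambda^k(MgM)\|\le C_0\,\sigma\|R\|=C_0\|\Lambda^{k-1}M\|\,\|\Lambda^{k+1}M\|. \tag{9}
$$

Set $M_0=P$ and $M_{q+1}=M_qg_qM_q$. Go cyclically through the pairs $(j,k)$ with $1\le k<N_j$, and choose $g_q$ to achieve (9) for the current pair. If there is no such pair, take $g_q=I$.

For a fixed $j$, put
$$
a_k(q)=\big(C_0\|\Lambda^kM_q^j\|\big)^{2^{-q}},\qquad 0\le k\le N_j.
$$
By submultiplicativity, $a_k(q)$ is nonincreasing in $q$, whichever pair is being treated. Let $a_k$ be its limit, so that $a_0=1$. At infinitely many steps, (9) gives $a_k(q+1)^2\le a_{k-1}(q)a_{k+1}(q)$. Hence $a_k^2\le a_{k-1}a_{k+1}$.

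If $a_1>0$, it follows that all $a_k$ are positive and that the ratios $a_{k+1}/a_k$ are nondecreasing. In every case,
$$
a_1^{N_j}\le a_{N_j}\le C_0|\det P^j|.
$$
The claim follows with $C=2C_0$. ∎

### B. Proof of Lemma 2

It suffices to show that, for unit decomposable $x,z$, the function $g\mapsto\langle z,\Lambda^kg_\bullet x\rangle$ takes both strict signs on $\Sigma_\bullet$. Indeed, scaling the parameters to zero joins any product to $I$. Two products giving opposite signs are thus joined by a path, on which the function has a zero. The same path works for all nearby pairs $(x,z)$. By compactness, finitely many paths work for all pairs, and we let $\Gamma_\bullet$ be their union.

We use the following observation. The matrices $N_{ij}=e_i(e_i-e_j)^\top$ satisfy $[N_{ij},N_{jl}]=N_{ij}-N_{il}$ for distinct indices. The $N_{ij}$ attached to the edges of a connected bidirectional graph on $m$ nodes therefore generate, as a Lie algebra, all matrices with zero row sums. These induce all of $\mathfrak{gl}(\mathbb R^m/\mathbb R\mathbf 1)$.

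**Tangential directions.** By (4) and Assumption 2, $\Sigma_\parallel$ acts on $E_\parallel$ as the identity component of the general linear group. Since $k<\dim E_\parallel$, there are rotations taking $x$ to $z$ and to $-z$. Both signs occur.

**Transverse directions.** From now on, all matrices act on $E_\perp$.

*Step 1: irreducibility.* Let $\mathfrak g$ be the Lie algebra generated by the matrices $e^{sL_{ab}}L(Y)e^{-sL_{ab}}$, with $s,Y$ as in (6). By the observation, $\mathfrak g$ contains every $\mathfrak{gl}(E_a)$, as well as its conjugates by $e^{sL_{ab}}$. Differentiating at $s=0$ shows that $\mathfrak g$ contains
$$
[L_{ab},I_a]=\bar S_{ab}\ne0.
$$
Brackets with $\mathfrak{gl}(E_a)$ and $\mathfrak{gl}(E_b)$ then span all maps $E_b\to E_a$. Since $\mathcal H$ is connected, $\mathfrak g=\mathfrak{gl}(E_\perp)$.

A subspace of $\Lambda^kE_\perp$ that is invariant under $\Sigma_\perp$ is invariant under $\mathfrak g$. It is therefore zero or the whole space.

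*Step 2: a sign reversal.* The space $\Lambda^kE_\perp$ is the orthogonal sum of the sectors
$$
F_{\mathbf k}=\bigotimes_c\Lambda^{k_c}E_c,\qquad \sum_ck_c=k.
$$
Each sector is irreducible under $\bigoplus_c\mathfrak{gl}(E_c)$, and hence under the semigroup $\Sigma_0$ generated by the matrices $e^{-L(Y)}$.

Fix $a,b$ adjacent in $\mathcal H$. Since $1\le k<N$, we can choose $\mathbf k$ with $k_b\ge1$ and $k_a<\dim E_a$. Put $\mathbf k'=\mathbf k+e_a-e_b$. The component of $L_{ab}^{[k]}$ from $F_{\mathbf k}$ to $F_{\mathbf k'}$ is nonzero. To see this, choose bases in which $\bar S_{ab}$ maps a basis vector of $E_b$ to one of $E_a$, and apply $L_{ab}^{[k]}$ to a basis wedge containing the former but not the latter.

Let $Y$ be the symmetric adjacency matrix of a forest that has $k_c+1$ components in each cluster $c$. As $t\to\infty$, the matrix $e^{-tL(Y)}$ tends to an orthogonal projection $Q_0$ with rank $k_c$ on $E_c$. Thus $\Lambda^kQ_0=x_0x_0^\top$ for a unit vector $x_0\in F_{\mathbf k}$. Define $Q_1$ and $x_1\in F_{\mathbf k'}$ in the same way.

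By irreducibility of the sectors, there are $h,h'\in\Sigma_0$ with
$$
\big\langle x_1,(\Lambda^kh')L_{ab}^{[k]}(\Lambda^kh)x_0\big\rangle\ne0. \tag{10}
$$
For small $|s|$, the matrix $g_s=Q_1h'\,e^{sL_{ab}}hQ_0e^{-sL_{ab}}\,Q_0$ lies in the closure of $\Sigma_\perp$, and
$$
\Lambda^kg_s=\big\langle x_1,\Lambda^k(h'e^{sL_{ab}}h)x_0\big\rangle\,\big\langle x_0,\Lambda^ke^{-sL_{ab}}x_0\big\rangle\,x_1x_0^\top .
$$
The first factor vanishes at $s=0$ because the sectors differ, and this zero is simple by (10). The second factor equals one at $s=0$. For small $s>0$, the nonzero operators $\Lambda^kg_s$ and $\Lambda^kg_{-s}$ are therefore negative multiples of each other.

*Step 3: conclusion.* Suppose that $\langle z,\Lambda^kgx\rangle\ge0$ for all $g\in\Sigma_\perp$. Let $\mathcal C$ be the closed convex cone generated by the vectors $\Lambda^kgx$. It is invariant under the closure of $\Sigma_\perp$.

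By Step 1, $\mathcal C$ spans $\Lambda^kE_\perp$. The invariant subspace $\mathcal C\cap(-\mathcal C)$ lies in $z^\perp$, so it is zero. By Step 2, $\Lambda^kg_s$ maps $\mathcal C$ into $\mathcal C\cap(-\mathcal C)$. Hence $\Lambda^kg_s=0$, a contradiction. Replacing $z$ by $-z$ gives the other sign. ∎

### C. Proof of Lemma 3

Each slip or hold lasts at most $\tau_0=4\pi/\min_{\mathcal H}|\Omega_a-\Omega_b|$. We use $S=S_{ab}$ unless stated otherwise.

(i) Every cluster has a neighbor in $\mathcal H$. Perform one slip for each cluster, and then pause until time $r\tau_0$. The $r$ displacements can be chosen freely.

(ii) To realize one factor (6), pause until the prescribed trajectory has $y=0$, and start a slip with $u=|\Delta|/2$. Along it, $e^{-s(t)}=\dot y(t)/\dot y(0)$ covers $[1/2,3/2]$, so $s(t)$ reaches the required value.

At that moment, interrupt the slip and apply only the weights $Y|\Delta|/(2\pi)$ for time $2\pi/|\Delta|$. This contributes the Jacobian $e^{-L(Y)}$ and returns $y$ to the same value at every point of $\mathcal M$. Then finish the slip.

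The Jacobian on the prescribed trajectory is (6), and the map on $\mathcal M$ is a translation. Concatenate the factors and undo the total translation by (i).

(iii) Realize each factor by a hold, using (8), and return to $0$ by (i).

(iv) Fix $\ell\ge1+(r+2r^2)\tau_0$ so large that $Y=\ell W-Z$ is at least $8\pi$ on every edge, for every $Z$ in the given set. We construct a loop of duration $\ell$ whose weights integrate to $Y$.

For one unit of time, apply $Y$ on all blocks that do not correspond to edges of $\mathcal H$, including the intra-cluster blocks. Only oscillators of equal frequency are coupled, so the solution from $0$ is free rotation. All the relevant cosines equal one. The Laplacian thus has nonnegative trace on $E_\parallel$ and on $E_\perp$, and both determinants are at most one.

Next, perform one slip for each cluster $a$, with displacement $-\Omega_a\ell$. This uses less than $4\pi$ of weight on any edge. On each block corresponding to an edge of $\mathcal H$, the unused part of $Y$ is then $\lambda S$, with $S$ row-stochastic and $\lambda\ge4\pi$. Spend it on two consecutive holds with this $S$ and with parameters $s$ and $-s$, where $2\sqrt{4\pi^2+s^2}=\lambda$. Their Jacobians cancel, and they cause no displacement. Finally, pause until time $\ell$. ∎

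### D. Proof of Lemma 4

Consider the equation $\dot y=\nu-\gamma\sin(y-e(t))$ on the circle, where $|\nu|<\gamma$ and $e(t)\to0$. Every solution converges to the stable or the unstable zero of $\nu-\gamma\sin y$. Distinct solutions separate exponentially near the unstable zero, so at most one converges to it.

Suppose now that oscillators are coupled along a rooted tree, each driven only by its parent, with a gain exceeding all frequency differences. By induction along the tree and Fubini's theorem, almost every solution converges to the stable phase-locked state. We use this fact twice.

In *stage 1*, of length $t_1$, use unit weights on a rooted spanning tree of each cluster and no other edges. For almost every $\theta(0)$, the state approaches the point of $\mathcal M$ given by the current phases of the roots. If $\theta(0)$ is uniformly distributed, so is this point.

In *stage 2*, of length $t_2$, use the blocks $\gamma S_{ab}$ along a rooted spanning tree of $\mathcal H$, where $\gamma>\max_{a,b}|\Omega_a-\Omega_b|$. Almost every solution in $\mathcal M$ converges to one locked state $p$.

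The loop consists of stage 1, a translation taking the trajectory of $0$ to $p$, stage 2, and a translation taking that trajectory back to $0$. The translation schedules preserve Lebesgue measure on $\mathcal M$. They have uniformly bounded size, and hence uniformly bounded Lipschitz constants on $\mathbb T^n$.

Choose $t_2$ so that the last two parts map a compact set $K\subset\mathcal M$, of measure at least $1-\varepsilon/2$, into the interior of $U$. They then map a neighborhood of $K$ in $\mathbb T^n$ into $U$. For large $t_1$, the first two parts map a set of measure at least $1-\varepsilon$ into that neighborhood. ∎

### E. Proof of Theorem 1

**Necessity and the rate bound.** For any vibration, the flow on $\mathcal M$ consists of diffeomorphisms, so $\int_{\mathcal M}\det\Phi_\parallel(t)\,d\psi=1$. By Markov's inequality and the Borel–Cantelli lemma, almost every trajectory in $\mathcal M$ has $\det\Phi_\parallel(j)\le j^2$ for all large integers $j$. Hence it satisfies
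$$
\limsup_{t\to\infty}\ t^{-1}\log\det\Phi_\parallel(t)\le0. \tag{11}
$$
A stable motion also satisfies (11). If a motion or the manifold is stable at a rate of at least $\rho$, some trajectory in $\mathcal M$ therefore satisfies both (11) and
$$
\limsup_{t\to\infty}\ t^{-1}\log\det\Phi_\perp(t)\le-N\rho. \tag{12}
$$

Suppose that such trajectories exist for vibrations $V_j$ whose powers tend to zero. Choose multiples $t_j\to\infty$ of their periods at which the quotients in (11) and (12) exceed the stated bounds by at most $1/j$. By the Cauchy–Schwarz inequality, the average of $\|V_j\|$ over $[0,t_j]$ tends to zero.

Let $\mu$ be a weak limit point of the occupation measures of these trajectories on $[0,t_j]$. For smooth $h$, averaging the identity
$$
\frac d{dt}h(\psi)=f\cdot\nabla h+O(\|V_j\|)
$$
gives $\int f\cdot\nabla h\,d\mu=0$. Thus $\mu\in\mathcal I$. By (3), we have $\alpha(\mu)\ge0$ and $\beta(\mu)\ge N\rho$, so $\rho\le\rho^*$.

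This proves the last assertion of the theorem. Taking $\rho=0$ proves (ii)⇒(i). The same argument with $V=0$, using only (11), shows that the feasible set in (5) is nonempty.

The implication (iii)⇒(ii) holds because the power is at most $n^2A^2\delta$. It remains to prove (i)⇒(iii) and the finiteness of $P_{\min}$. Below, $C$ denotes constants that depend only on the network.

**Step 1: the base loop.** Let $\mu$ attain the maximum in (5). The image of $\mathcal I$ under $(\alpha,\beta)$ is a compact convex subset of the plane, and its extreme points are images of ergodic measures. By Carathéodory's theorem, there are ergodic $\mu_1,\mu_2,\mu_3$ and convex weights $\pi_j$ with
$$
\sum_j\pi_j\alpha(\mu_j)=\alpha(\mu)\ge0,\qquad \sum_j\pi_j\beta(\mu_j)=N\rho^* .
$$
By Birkhoff's theorem, choose points $\psi^j$ whose time averages of $\alpha$ and $\beta$ converge to $\alpha(\mu_j)$ and $\beta(\mu_j)$.

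Starting at $0$, for $j=1,2,3$ in turn, translate the state to $\psi^j$ and run the uncontrolled network for time $\pi_jT$. Then translate back to $0$.

Let $D$ be a loop with Jacobian $e^{-L_{ab}}$, followed by a loop from Lemma 3(iv) that cancels its excess. By (4), both determinants of $D$ are at most $e^{-1}$. Fix a small $\eta>0$ and append $\lceil\eta T\rceil$ copies of $D$. By (3), the Jacobian $P$ of the resulting base loop satisfies
$$
\log\det P_\parallel\le-\eta T+o(T),\qquad
\log\det P_\perp\le-(N\rho^*+\eta)T+o(T) \tag{13}
$$
as $T\to\infty$. The excess of the base loop comes only from its four translations, so it is bounded by $C$.

**Step 2: equalization.** Apply Lemma 1 to the pair $(P_\parallel,P_\perp)$. Lemmas 2 and 3(ii)–(iii) realize the required corrections by loops of size at most $C$. We obtain a loop made of $2^q$ base loops and $2^q-1$ corrections. Its excess $Z$ satisfies $\|Z\|\le C2^q$.

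Append $2^q$ copies of a loop with excess $-2^{-q}Z$ from Lemma 3(iv), and call the whole loop $R$. It has zero excess. Each appended loop has bounded size, so together they increase the norms of the Jacobians by a factor of at most $e^{C2^q}$. For large $T$, and then large $q$, (13) gives
$$
\|R_\parallel\|<1,\qquad \|R_\perp\|\le\exp\Big(-2^qT\big(\rho^*+\tfrac{\eta}{2N}\big)\Big)<1 .
$$

The loop $R$ contains uncontrolled stretches of total length $2^qT$, and its other parts last at most $C\eta2^qT$. Repeating it therefore gives a stable motion with duty cycle at most $C\eta$ and rate at least
$$
\frac{\rho^*+\eta/(2N)}{1+C\eta}.
$$
Choose $\eta$ so that the duty cycle is less than $\delta$ and this rate exceeds $\rho$. All weights are bounded by a constant depending only on the network.

**Step 3: the basin.** Identify each loop with the map it induces on $\mathbb T^n$, and let $|\theta|$ be the distance from $\theta$ to $0$ modulo rotation. Since $0$ is an exponentially stable fixed point of $R$, there are a neighborhood $U$ and constants $C_1$ and $\lambda<1$ with
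$$
|R^m\theta|\le C_1\lambda^m|\theta|\qquad(\theta\in U).
$$

Let $G$ be the capture loop of Lemma 4 for $U$ and $\varepsilon$. Split its excess into finitely many equal parts of norm at most one. Let $B$ concatenate the loops of Lemma 3(iv) that cancel these parts. Then $F_m=B\circ R^m\circ G$ has zero excess, and
$$
|F_m\theta|\le C_2\lambda^m|\theta|\qquad(\theta\in G^{-1}U),
$$
where $C_2$ does not depend on $m$.

The set $G^{-1}U$ contains a ball around $0$ and has measure at least $1-\varepsilon$. For large $m$, the map $F_m$ sends it into that ball and at least halves the distance to $0$. All its points are therefore attracted.

As $m\to\infty$, the duty cycle and the rate bound of $F_m$ tend to those of $R$. The weights remain bounded independently of $\delta$, $\varepsilon$, and $\rho$. This proves (iii).

Finally, without assuming (i), we can take the base loop to consist only of many copies of $D$. Step 2 then still gives $\|R_\parallel\|<1$ and $\|R_\perp\|<1$. Hence $P_{\min}<\infty$. ∎

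### F. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* In case (a), we have $\beta=w_{\rm in}+(n_1-1)\alpha$, so every feasible measure in (5) has $\beta(\mu)\ge w_{\rm in}$.

In case (b), let $\sigma$ negate all phases and then add $\pi$ on one side of the bipartition. If $\psi(t)$ solves (2), so does $\sigma\psi(-t)$. Also, $c_a\circ\sigma=-c_a$. For any $\mu\in\mathcal I$, the invariant measure $(\mu+\sigma_*\mu)/2$ therefore has $\alpha=0$ and $\beta=w_{\rm in}$.

In case (c), all $c_a$ are nonnegative on the locked orbit, which carries an invariant measure. ∎

*Proof of Theorem 2.*

**Step 1: reduction to finitely many trajectories.** For arbitrarily large $T$, we construct a base schedule consisting of uncontrolled stretches of total length $T$ and boundedly many parts of bounded size. It will have two properties:

- every orbit of its map on $\mathcal M$ converges, modulo rotation, to one of finitely many fixed points $p_1,\dots,p_J$;
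- its Jacobian satisfies $\log\det P_\perp(p_j)\le-N\rho_0T+o(T)$ for every $j$.

In case (c), the uncontrolled flow for time $T$ has both properties. In the other two cases, we first make the map on $\mathcal M$ close to the identity.

In case (b), the flow modulo rotation is uniquely ergodic, and $\det\Phi_\parallel$ is bounded above and away from zero. Hence $\alpha$ has zero mean, and the time averages of $\beta$ converge uniformly to $N\rho^*$. Along a sequence $T\to\infty$, the time-$T$ map tends to the identity in $C^1$.

In case (a), we use an echo in the spirit of [14]. The uncontrolled equation $\dot y=\Delta-(d_{12}+d_{21})\sin y$ acts on the circle by Möbius maps [15]. Its time-$T/2$ map can therefore be written as $\varphi=k_1\circ h\circ k_2$, where $k_1,k_2$ are rotations and $h$ belongs to the flow of $\dot y=-\sin y$. The rotation $k_\pi$ by $\pi$ satisfies $k_\pi hk_\pi=h^{-1}$, so
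$$
\big(k_\pi k_1^{-1}\varphi\,k_2^{-1}\big)^2=\mathrm{id}.
$$
Every rotation of $y$ is realized by a pause of length at most $2\pi/|\Delta|$. The resulting schedule has $\Phi_\parallel=1$. Thus $\int\cos y\,dt=0$ over its two uncontrolled stretches, for every initial point. It follows that $\log\det\Phi_\perp=-w_{\rm in}T$.

In both cases, append a pulse of duration $1/\gamma$ with weights $\gamma S_{ab}$ and $\gamma S_{ba}$ on the edges of a spanning tree of $\mathcal H$. As $\gamma\to\infty$, its map on $\mathcal M$ tends in $C^1$ to the time-one gradient flow of $\sum\cos(\psi_a-\psi_b)$, where the sum runs over the tree. The phase differences along the tree are coordinates on $\mathbb T^{r-1}$, so this function is Morse.

We use the following consequence of the $\Omega$-stability theorem [16]. A diffeomorphism sufficiently $C^1$-close to the time-one gradient flow of a Morse function on a closed manifold has finitely many fixed points, and every orbit converges to one of them.

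Fix $\gamma$ large, and then take $T$ large, along the chosen sequence in case (b). This gives the first property. The pulse changes $\log\det\Phi_\perp$ by a bounded amount, so the second property holds too.

**Step 2: uniform contraction.** Fix $\rho<\rho'<\rho_0$. Apply Lemma 1 to the tuple $(P_\perp(p_1),\dots,P_\perp(p_J))$, using the corrections of Lemma 3(ii). These act as the identity on $\mathcal M$, and their Jacobians are uniformly bounded at all points. For large $T$ and $q$, we obtain a schedule $R$ with
$$
\|R_\perp(p_j)\|<\lambda:=e^{-2^q\rho'T}\qquad\text{for all }j.
$$
Its map on $\mathcal M$ is the $2^q$th iterate of the base map.

Every orbit converges to some $p_j$. Hence each $\psi\in\mathcal M$ has an integer $m(\psi)\ge1$ with $\|(R^{m(\psi)})_\perp(\psi)\|<\lambda^{m(\psi)}$. This inequality persists in a neighborhood of $\psi$. Cover $\mathcal M$ by finitely many such neighborhoods, and split each orbit into the corresponding segments. This yields a constant $C_R$ such that
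$$
\sup_{\psi\in\mathcal M}\|(R^m)_\perp(\psi)\|\le C_R\lambda^m\qquad\text{for all }m.
$$

**Step 3: zero mean.** The excess $Z$ of $R^m$ has entries of absolute value at most $Cm2^q$. Append the constant weights $W-Z/\ell'$ for time $\ell'=Cm2^q/w_{\min}$, where $w_{\min}$ is the smallest positive weight. These weights lie between $0$ and $2W$, and they cancel the excess.

After enlarging $C$, the full schedule has duration $\ell\le m2^q(T+C)$ and duty cycle at most $C/T$. At every point of $\mathcal M$, it satisfies
$$
\|\Phi_\perp\|\le C_R\exp\big(-m2^q(\rho'T-C)\big).
$$
Since $C$ depends only on the network, we may take $T$, and then $m$, so large that the duty cycle is at most $\delta$ and this bound is less than $e^{-\rho\ell}$.

The period map is smooth and preserves the compact manifold $\mathcal M$. Near $\mathcal M$, it therefore multiplies the distance to $\mathcal M$ by at most $e^{-\rho\ell}$. Within one period, this distance grows by at most a fixed factor. Thus $\mathcal M$ is exponentially stable at rate $\rho$. ∎
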